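# Sharp dimension bounds for strong duality beyond almost convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proper almost convex function coincides with its biconjugate on the whole relative interior of its domain. We determine, in terms of dimension, how much of this coincidence is needed for duality in the perturbed problems $\inf_x\sum_i f_i(A_ix+y_i)$. Suppose that the convexified unperturbed problem is regular and has a unique solution. Let $p_i$ be the packing codimension, at this solution, of the set where $f_i$ is close to $f_i^{**}$. Then the perturbations with finite value and no duality gap have codimension at least $\max_I\big(\sum_{i\in I}p_i-\operatorname{rank}(A_i)_{i\in I}\big)$ at the origin. A companion bound holds for the Hausdorff dimension. For all operators and all prescribed codimensions, both bounds are attained simultaneously by real-valued functions. When both vanish, strong duality for regular almost convex problems with full-dimensional domains survives an arbitrary increase of the data outside certain fixed fractal sets.

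**Keywords.** almost convex functions, strong duality, perturbation approach, packing dimension, polymatroids

**AMS subject classification (2020).** 49N15, 90C46, 28A80

## 1 Introduction

A conjugate dual problem cannot distinguish a function from its biconjugate. A duality theorem for non-convex data therefore needs an assumption which keeps the data close to their biconjugates at sufficiently many points.

A set $C$ is *almost convex* if $cl(C)$ is convex and $ri(cl(C))\subseteq C$. A function is almost convex if its epigraph is. Boţ, Grad and Wanka proved Fenchel's duality theorem for such functions in [1]. Boţ, Kassay and Wanka extended the perturbation approach to them in [2] and derived Lagrange and Fenchel-Lagrange duality as well. The same class has been studied under the name "nearly convex" in [10], [11] and [15]. In all these works a proper function $f$ of the class equals $f^{**}$ at every point of $ri(dom(f))$. László [8] obtained minimax theorems under qualitative assumptions on special dense subsets of convex sets.

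In this paper we ask how small the set of coincidence may be. We consider the problems $\inf_x\sum_{i=1}^kf_i(A_ix+y_i)$, where the $A_i$ are linear and the $f_i$ are proper with affine minorants. Suppose that for $y=0$ the convexified problem is regular and has a unique solution. Let $p_i\le q_i$ be the packing and Hausdorff codimensions, at this solution, of the set where $f_i$ is close to $f_i^{**}$. We show that a finite value and a zero gap for all small $y$ force

$$q_i+\sum_{j\in I\setminus\{i\}}p_j\le \operatorname{rank}(A_j)_{j\in I}\qquad\text{whenever } i\in I\subseteq\{1,\dots,k\}. \tag{1}$$

Conversely, all codimensions satisfying (1) occur for real-valued functions with strong duality at every $y$. If (1) fails, we find the largest possible Hausdorff and packing dimensions of the set of perturbations without a gap.

The examples come from a two-parameter family of sets which does not depend on the operators. For instance, in Fenchel's theorem for $f+g$ on $\mathbb R^n$ it suffices that $f$ and $g$ majorize finite convex functions and agree with them on one fixed set of packing dimension $n/2$. No set of smaller packing dimension has this property.

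It is observed in [2] that almost convexity is new only for data which are not lower semicontinuous. Something similar happens here. Suppose that the data are lower semicontinuous and that the convexified problems have unique solutions for all small $y$. Then the necessary condition (1) holds even with all codimensions replaced by the integers $\lceil q_i\rceil$, and every integer solution is already realized by convex data.

Our tools come from fractal geometry and matroid theory. The idea of serving different requirements at different scales is found in Davies, Marstrand and Taylor [3]. Digit constructions gave sharp packing dimension bounds for particular configurations in [7] and [16]. The counting behind Lemma 2.1 is standard (compare [14, Proposition 5.12]). A rank formula of the type occurring below was found by López and Moreira [9] for projections of products after *almost every* rotation and dilation of the factors. Strong duality requires a different kind of statement: a dense intersection with *every* fibre of the *given* operator, including the case of equality in (1). To our knowledge this statement and the resulting duality theorems are new.

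Section 2 contains the construction of the sets. In Section 3 we extend the general duality theorem of [2], and then prove the dimension bounds and their sharpness. Section 4 specializes the results to the three classical dual problems.

## 2 Products of thin sets: basic properties

### 2.1 Dimension and rank

We write $\dim_H$ and $\dim_P$ for the Hausdorff and packing dimensions, both being $-\infty$ for the empty set. For $E\subseteq\mathbb R^d$ let $\operatorname{codim}_HE=d-\dim_HE$ and $\operatorname{codim}_PE=d-\dim_PE$.

We use the following standard facts ([5], [17]). Both dimensions are monotone and countably stable, and they do not increase under linear maps. One has $\dim_H\le\dim_P$, and $\dim_P$ is at most the upper box dimension. For nonempty sets,

$$\dim_P(E\times E')\le\dim_PE+\dim_PE',\qquad \dim_H(E\times E')\le\dim_HE+\dim_PE'. \tag{2}$$

Let $A_i:\mathbb R^n\to\mathbb R^{n_i}$, $i=1,\dots,k$, be linear operators and let $N=\sum_in_i$. Let $L\subseteq\mathbb R^N$ be the range of $A=(A_1,\dots,A_k)$. For $I\subseteq\{1,\dots,k\}$ let $r(I)$ be the rank of $A_I=(A_i)_{i\in I}$, and write $c(I)=\sum_{i\in I}c_i$ for a vector $c$. In particular, $n(I)=\sum_{i\in I}n_i$.

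Given vectors $0\le p\le q$, let $p^i$ be $p$ with its $i$-th entry replaced by $q_i$. Put

$$\Delta(c)=\max_{I}\big(c(I)-r(I)\big),\qquad \Delta_P=\Delta(p),\qquad \Delta_H=\max_i\Delta(p^i). \tag{3}$$

The empty set $I$ is allowed, so $0\le\Delta_P\le\Delta_H$. Condition (1) is equivalent to $\Delta_H=0$.

**Lemma 2.1** *Let $C_i\subseteq\mathbb R^{n_i}$ be nonempty sets with $\operatorname{codim}_PC_i\ge p_i$ and $\operatorname{codim}_HC_i\ge q_i$. Then $Y=\prod_iC_i+L$ satisfies $\operatorname{codim}_PY\ge\Delta_P$ and $\operatorname{codim}_HY\ge\Delta_H$.*

**Proof:** For each $I$, the set $Y$ is contained in
$$\Big(\prod_{i\in I}C_i+A_I(\mathbb R^n)\Big)\times\prod_{i\notin I}\mathbb R^{n_i}.$$
This is a linear image of $\prod_{i\in I}C_i\times\mathbb R^{r(I)+N-n(I)}$. By (2) its packing dimension is at most $N-p(I)+r(I)$. For $i\in I$, (2) also bounds its Hausdorff dimension by $N-p^i(I)+r(I)$. For $i\notin I$ the same bound follows from $\dim_H\le\dim_P$. ■

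The $N$ rows of $A$ are divided into $k$ blocks. If $R$ is a set of indices of linearly independent rows, its *profile* is the vector whose $i$-th entry counts the elements of $R$ in the $i$-th block. The next lemma is due to Edmonds [4]. We recall its short proof.

**Lemma 2.2** *The polymatroid $\mathcal P=\{c\in\mathbb R^k_+:\Delta(c)=0\}$ is the convex hull of the profiles.*

**Proof:** Every profile lies in $\mathcal P$. Let $w\in\mathbb R^k$ and renumber the blocks so that $w_1\ge\dots\ge w_s$ are the positive entries of $w$. Extending a basis of rows block by block, we get a profile $e$ with $e(\{1,\dots,i\})=r(\{1,\dots,i\})$ for $i\le s$ and $e_i=0$ for $i>s$. Summation by parts gives $w^Tc\le\sum_{i\le s}w_ic_i\le w^Te$ for all $c\in\mathcal P$. The two polytopes therefore have the same support function. ■

### 2.2 A family of extremal sets

Call an integer $j\ge0$ *good* for $t\in\mathbb R$ if
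$$\operatorname{dist}\big(t,2^{-j^2}\mathbb Z\big)\le j\,2^{-(j+1)^2}.$$
For $z\in\mathbb R^d$ let $m_j(z)$ be the number of coordinates of $z$ for which $j$ is good. Consider the weighted averages
$$\sigma_J(z)=\frac1{J^2}\sum_{j=0}^{J-1}(2j+1)\,m_j(z).$$

**Definition 2.1** *For $0\le a\le b\le d$ let*
$$D(d;a,b)=\Big\{z\in\mathbb R^d:\ \liminf_{J\to\infty}\sigma_J(z)\ge a,\ \ \limsup_{J\to\infty}\sigma_J(z)\ge b\Big\}.$$

These sets are Borel and invariant under integer translations.

**Lemma 2.3** *One has $\operatorname{codim}_PD(d;a,b)\ge a$ and $\operatorname{codim}_HD(d;a,b)\ge b$.*

**Proof:** Let $G_J(s)=\{z\in[0,1)^d:\sigma_J(z)\ge s\}$. There are at most $2^{dJ}$ ways to prescribe which $j<J$ are good for which coordinates.

A half-open dyadic interval of length $2^{-j^2}$ splits into $2^{2j+1}$ such intervals of length $2^{-(j+1)^2}$. At most $2j+1\le2J$ of them contain a point for which $j$ is good. Multiplying over the coordinates and over $j<J$, we find that $G_J(s)$ is covered by at most

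$$2^{dJ}(2J)^{dJ}\,2^{(d-s)J^2}=2^{(d-s+o(1))J^2} \tag{4}$$

cubes of side $2^{-J^2}$.

If $s<a$, then $D(d;a,b)\cap[0,1)^d$ is covered by the countably many sets $\bigcap_{J\ge J_0}G_J(s)$. Since $(J+1)^2/J^2\to1$, each of them has upper box dimension at most $d-s$ by (4). This gives the first inequality.

If $s<b$, the same set is covered by $\bigcup_{J\ge J_0}G_J(s)$ for every $J_0$. By (4) its $t$-dimensional Hausdorff measure vanishes for all $t>d-s$. This gives the second inequality. ■

From now on, whenever numbers $0\le p_i\le q_i\le n_i$ are given, we write $D_i=D(n_i;p_i,q_i)$.

**Theorem 2.1** *If $\Delta_H=0$, then for every $y\in\mathbb R^N$ the set*
$$\{x\in\mathbb R^n: A_ix+y_i\in D_i,\ i=1,\dots,k\}$$
*is dense in $\mathbb R^n$.*

**Proof:** We first decide which rows are to be served at each scale. By hypothesis $p^1,\dots,p^k\in\mathcal P$. Put $t_0=p^1$. For $\nu\ge1$ and $\nu!\le j<(\nu+1)!$ put $t_j=p^i$, where $i\equiv\nu\pmod k$. The averages $\tau_J=J^{-2}\sum_{j<J}(2j+1)t_j$ satisfy $\tau_J\ge p$. Taking $J=(\nu+1)!$ with $\nu\equiv i$ shows that $\limsup_J(\tau_J)_i\ge q_i$.

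We choose recursively independent sets of rows $R_j$, with profiles $e_j$. Let
$$E_j=\sum_{l<j}(2l+1)(e_l-t_l).$$
By Lemma 2.2, $t_j$ is a convex combination of profiles, so $R_j$ can be chosen with $(e_j-t_j)^TE_j\le0$. Then
$$\|E_{j+1}\|^2\le\|E_j\|^2+(2j+1)^2(\operatorname{diam}\mathcal P)^2.$$
Hence $\|E_J\|=O(J^{3/2})$, and

$$J^{-2}\sum_{j<J}(2j+1)e_j=\tau_J+o(1). \tag{5}$$

Next we construct the point. There are only finitely many independent sets of rows. We can therefore fix a constant $\Lambda$ which bounds the norms of all rows and has the following property: for each independent set $R$, any system $(Av)_l=\rho_l$ $(l\in R)$ with all $|\rho_l|\le\eta$ has a solution with $\|v\|\le\Lambda\eta$.

Take any $j_0\ge2\Lambda^2$ and any $x_{j_0}\in\mathbb R^n$. For $j\ge j_0$ choose $x_{j+1}$ such that
$$\|x_{j+1}-x_j\|\le\Lambda2^{-j^2},\qquad (Ax_{j+1}+y)_l\in2^{-j^2}\mathbb Z\quad(l\in R_j).$$
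The sequence converges to some $x$, and $\|x-x_j\|\le2\Lambda2^{-j^2}$ for $j\ge j_0$.

For $j\ge j_0$ and $l\in R_j$, the coordinate $(Ax+y)_l$ is thus within $2\Lambda^22^{-(j+1)^2}$ of $2^{-j^2}\mathbb Z$. So $j$ is good for it, and $m_j(A_ix+y_i)\ge(e_j)_i$. By (5),
$$\sigma_J(A_ix+y_i)\ge(\tau_J)_i-o(1),$$
which shows that $A_ix+y_i\in D_i$. Finally, $x$ lies within $2\Lambda2^{-j_0^2}$ of an arbitrary starting point, and $j_0$ may be arbitrarily large. ■

The next result shows that the sets $D_i$ give equality in Lemma 2.1 for every choice of the operators.

**Theorem 2.2** *Let $0\le p_i\le q_i\le n_i$ and $Y=\prod_iD_i+L$. For every open ball $B\subseteq\mathbb R^N$,*
$$\operatorname{codim}_P(Y\cap B)=\Delta_P,\qquad\operatorname{codim}_H(Y\cap B)=\Delta_H.$$
*In particular, $D(d;a,b)$ has packing codimension $a$ and Hausdorff codimension $b$ in every open ball.*

**Proof:** Lemmas 2.1 and 2.3 give the inequalities "$\ge$". For the reverse ones consider the following $k+1$ operators on $\mathbb R^n\times\mathbb R^N$:
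$$A'_0(x,w)=w,\qquad A'_i(x,w)=A_ix+w_i\quad(1\le i\le k).$$
For $I\subseteq\{1,\dots,k\}$ their ranks are $r'(I)=n(I)$ and $r'(I\cup\{0\})=N+r(I)$. Put
$$p_0=N-\Delta_H,\qquad q_0=N-\Delta_P,\qquad D_0=D(N;p_0,q_0).$$

The enlarged system satisfies (1). For index sets not containing $0$ this holds because $q_i\le n_i$. For the others, (3) gives
$$q_0+p(I)\le N+r(I),\qquad p_0+p^i(I)\le N+r(I).$$

By Theorem 2.1, for each $y\in B$ there are arbitrarily small $w\in D_0$ with $y+w\in Y$. Hence $B\subseteq(Y\cap B)-D_0$, and so $\dim_H((Y\cap B)\times D_0)\ge N$. By Lemma 2.3, $\dim_PD_0\le\Delta_H$ and $\dim_HD_0\le\Delta_P$. Applying the second inequality of (2) in both orders yields
$$N\le\dim_H(Y\cap B)+\Delta_H,\qquad N\le\dim_P(Y\cap B)+\Delta_P.$$
The last assertion is the case $k=1$, $A_1=0$. ■

## 3 Strong duality beyond almost convexity

### 3.1 A sufficient condition

For a perturbation function $\Phi:\mathbb R^n\times\mathbb R^m\to\overline{\mathbb R}$ let $h_\Phi(y)=\inf_x\Phi(x,y)$. *Strong duality* means that $h_\Phi(0)=-\Phi^*(0,y^*)$ for some $y^*$. We use the following known facts.

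(a) If $C$ is almost convex and $T$ is linear, then $T(C)$ is almost convex and $ri(T(C))=T(ri(C))$ ([2, Lemma 2.4]).

(b) If $\Phi$ is almost convex, then its lower semicontinuous hull $\bar\Phi$ is convex, and $\Phi=\bar\Phi$ on $ri(dom(\Phi))=ri(dom(\bar\Phi))$ ([1, Theorem 1]).

(c) If $\Phi$ is almost convex, so is $h_\Phi$ ([2, Theorem 3.2]).

(d) If $h_\Phi$ is almost convex and $0\in ri(dom(h_\Phi))$, then strong duality holds ([2, Theorem 3.1]).

The next theorem reduces to [2, Corollary 3.1] when all $p_i$ and $q_i$ vanish.

**Theorem 3.1** *Let $\Phi$ be almost convex with $0\in ri(dom(h_\Phi))$. Let $V$ be the subspace of all $x$ for which $(x,0)$ is parallel to $aff(dom(\Phi))$. Let $T_i:\mathbb R^n\times\mathbb R^m\to\mathbb R^{n_i}$ be linear, and suppose that the numbers $0\le p_i\le q_i\le n_i$ satisfy (1) for the operators $A_i=T_i(\cdot,0)|_V$. Let $\Psi\ge\Phi$ be any function such that*
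$$\Psi(x,y)=\Phi(x,y)\quad\text{whenever } T_i(x,y)\in D_i\text{ for all }i.$$
*Then $h_\Psi$ is almost convex, $h_\Psi=h_\Phi$ on $ri(dom(h_\Phi))$, and strong duality holds for $\Psi$.*

**Proof:** Fix $y\in ri(dom(h_\Phi))$. By (a), the set $U=\{x:(x,y)\in ri(dom(\Phi))\}$ is nonempty. It is open in a translate of $V$. By (b) and [13, Theorems 7.2 and 10.1], $\Phi(\cdot,y)$ is either finite and continuous on $U$ or identically $-\infty$ there.

Let $\Phi(x,y)\le s$ and $\Phi(x',y)\le s'$, where $x'\in U$ and $s,s'\in\mathbb R$. For $0\le t<1$ the point $x_t=(1-t)x'+tx$ lies in $U$, and (b) gives $\Phi(x_t,y)\le(1-t)s'+ts$. Letting $t\to1$ we obtain $h_\Phi(y)=\inf_U\Phi(\cdot,y)$.

By Theorem 2.1, applied on $V$, the functions $\Psi(\cdot,y)$ and $\Phi(\cdot,y)$ agree on a dense subset of $U$. Therefore $h_\Psi(y)=h_\Phi(y)$.

Since $h_\Psi\ge h_\Phi$ everywhere, (a) and (c) now give
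$$ri(epi(h_\Phi))\subseteq epi(h_\Psi)\subseteq epi(h_\Phi).$$
Thus $h_\Psi$ is almost convex and $ri(dom(h_\Psi))=ri(dom(h_\Phi))$. Strong duality follows from (d). ■

### 3.2 The bounds and their sharpness

We now show that condition (1) cannot be weakened. Let $f_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ be proper functions having affine minorants. Put $F(z)=\sum_if_i(z_i)$, so that $F^{**}(z)=\sum_if_i^{**}(z_i)$.

Consider the perturbation function $\Phi(x,y)=F(Ax+y)$ and let $h=h_\Phi$. In the variable $z=Ax+y$, the perturbed problem, its convexification and its dual are

$$(P_y)\ \ \inf_{z\in y+L}F(z),\qquad (R_y)\ \ \inf_{z\in y+L}F^{**}(z),\qquad (D_y)\ \ \sup_{y^*\in L^\perp}\Big\{y^{*T}y-\sum_if_i^*(y_i^*)\Big\}.$$

The values of $(P_y)$ and $(D_y)$ are $h(y)$ and $h^{**}(y)$, and

$$h^{**}(y)\le F^{**}(z)\le F(z)\qquad(z\in y+L). \tag{6}$$

A *solution* of $(R_y)$ is a point $z$ at which the infimum is attained and finite. We are interested in the set
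$$Z=\{y\in\mathbb R^N:h(y)=h^{**}(y)\in\mathbb R\}$$
of perturbations with finite value and no duality gap.

**Definition 3.1** *Let $f$ be a proper function on $\mathbb R^d$ with an affine minorant, let $\bar z\in\mathbb R^d$, and put*
$$C_\varepsilon(f,\bar z)=\{z\in dom(f):\ \|z-\bar z\|<\varepsilon,\ f(z)<f^{**}(z)+\varepsilon\}.$$
*The packing defect and the Hausdorff defect of $f$ at $\bar z$ are the limits, as $\varepsilon\downarrow0$, of $\operatorname{codim}_PC_\varepsilon(f,\bar z)$ and $\operatorname{codim}_HC_\varepsilon(f,\bar z)$, respectively.*

The limits exist in $[0,d]\cup\{+\infty\}$ by monotonicity. For a proper almost convex function, both defects equal the codimension of $aff(dom(f))$ at every point of the domain.

**Lemma 3.1** *Let $y\in ri(co(dom(h)))$ and suppose that $(R_y)$ has a unique solution $\bar z$. Let $y^\nu\in Z$ and $z^\nu\in y^\nu+L$ satisfy $y^\nu\to y$ and $F(z^\nu)-h(y^\nu)\to0$. Then $F(z^\nu)-F^{**}(z^\nu)\to0$ and $z^\nu\to\bar z$.*

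**Proof:** By (6), $h(y^\nu)\le F^{**}(z^\nu)\le F(z^\nu)$, which gives the first assertion.

The function $h^{**}$ is finite at $y^\nu$, hence proper. Its domain lies between $co(dom(h))$ and the closure of this set. So $h^{**}$ is continuous at $y$ relative to its domain, and
$$F^{**}(z^\nu)\to h^{**}(y)\le F^{**}(\bar z).$$

Suppose that $\|z^\nu-\bar z\|\ge\eta>0$ along a subsequence. Put $t_\nu=\eta/\|z^\nu-\bar z\|$ and $w^\nu=(1-t_\nu)\bar z+t_\nu z^\nu$. By convexity, $\limsup F^{**}(w^\nu)\le F^{**}(\bar z)$. Moreover, $w^\nu\in y+t_\nu(y^\nu-y)+L$. As $F^{**}$ is lower semicontinuous, a cluster point of $(w^\nu)$ solves $(R_y)$. It lies at distance $\eta$ from $\bar z$, contradicting uniqueness. ■

Let $B_\rho$ denote the open ball of radius $\rho$ centered at the origin.

**Theorem 3.2** *Suppose that $0\in ri(co(dom(h)))$ and that $(R_0)$ has a unique solution $\bar z$. Let $p_i$ and $q_i$ be the packing and Hausdorff defects of $f_i$ at $\bar z_i$. Then*
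$$\lim_{\rho\downarrow0}\operatorname{codim}_P(Z\cap B_\rho)\ge\Delta_P,\qquad \lim_{\rho\downarrow0}\operatorname{codim}_H(Z\cap B_\rho)\ge\Delta_H.$$
*In particular, if (1) fails, then $Z$ has Lebesgue measure zero near the origin.*

**Proof:** We claim that for each $\varepsilon>0$ there is $\rho>0$ with

$$Z\cap B_\rho\subseteq\prod_iC_\varepsilon(f_i,\bar z_i)+L. \tag{7}$$

Otherwise there are $y^\nu\in Z$ outside the right hand side with $y^\nu\to0$. Choose $z^\nu\in y^\nu+L$ with $F(z^\nu)<h(y^\nu)+1/\nu$. The differences $f_i(z_i^\nu)-f_i^{**}(z_i^\nu)$ are nonnegative, so Lemma 3.1 gives $z_i^\nu\in C_\varepsilon(f_i,\bar z_i)$ for all $i$ and all large $\nu$. This contradicts the choice of $y^\nu$.

If some $C_\varepsilon(f_i,\bar z_i)$ is empty, then (7) makes both limits $+\infty$. Otherwise apply Lemma 2.1 to the right hand side of (7) and let $\varepsilon\downarrow0$, using the continuity of $\Delta$. ■

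**Theorem 3.3** *Let the operators $A_i$ and the numbers $0\le p_i\le q_i\le n_i$ be arbitrary. There exist real-valued Borel functions $f_i$ with $f_i^{**}=\|\cdot\|^2$, having the defects $p_i$ and $q_i$ at every point, such that*

*(i) $\operatorname{codim}_P(Z\cap B)=\Delta_P$ and $\operatorname{codim}_H(Z\cap B)=\Delta_H$ for every open ball $B$;*

*(ii) $(D_y)$ has an optimal solution for every $y$, and the duality gap is at least $1$ for $y\notin Z$;*

*(iii) $Z=\mathbb R^N$ if (1) holds.*

**Proof:** Let $C_i=D_i+A_i(\mathbb Q^n)$. By Theorem 2.2 and countable stability, $C_i$ has the codimensions $p_i$ and $q_i$ in every open ball. Define
$$f_i(z)=\begin{cases}\|z\|^2,& z\in C_i,\\ \|z\|^2+1,& z\notin C_i.\end{cases}$$
Since $C_i$ is dense, $f_i^{**}=\|\cdot\|^2$. For $\varepsilon\le1$ the set $C_\varepsilon(f_i,\bar z)$ is the intersection of $C_i$ with a ball, so the defects are as stated. The convex problem $(R_y)$ has the dual $(D_y)$ and satisfies strong duality.

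Put $Y=\prod_iC_i+L$. If $y\in Y$, then $(y+L)\cap\prod_iC_i$ is nonempty and invariant under translations by $A(\mathbb Q^n)$. It is therefore dense in $y+L$, so $(P_y)$ and $(R_y)$ have the same value. If $y\notin Y$, then $F\ge F^{**}+1$ on $y+L$.

Hence $Z=Y$ and (ii) holds. Assertion (i) follows from Lemma 2.1 and Theorem 2.2, and (iii) follows from Theorem 2.1. ■

These functions satisfy the assumptions of Theorem 3.2. Being finite everywhere, they also satisfy any regularity condition formulated through interiors of domains.

For lower semicontinuous data the necessary condition becomes stronger.

**Theorem 3.4** *Suppose that the $f_i$ are lower semicontinuous, that $0\in int(Z)$, and that $(R_y)$ has a unique solution $z(y)$ for every $y$ near $0$. Let $q_i$ be the Hausdorff defect of $f_i$ at $z_i(0)$. Then*
$$\sum_{i\in I}\lceil q_i\rceil\le r(I)\qquad\text{for all } I\subseteq\{1,\dots,k\}.$$

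**Proof:** Lemma 3.1 applies at every $y$ near $0$. It shows first that a minimizing sequence of $(P_y)$ converges to $z(y)$. By lower semicontinuity, $z(y)$ solves $(P_y)$. Applied with $z^\nu=z(y^\nu)$, the lemma then shows that $z(\cdot)$ is continuous and that $F(z(y))=F^{**}(z(y))$.

Given $\varepsilon>0$, we can thus choose a closed ball $W$ around $0$ such that $K_i=z_i(W)$ is contained in $C_\varepsilon(f_i,z_i(0))$ for all $i$.

Fix $I\ne\emptyset$. Let $H$ be a linear complement of the range of $A_I$ in $\prod_{i\in I}\mathbb R^{n_i}$, embedded in $\mathbb R^N$ by adding zero coordinates. Since $z(y)-y\in L$, the continuous map $y\mapsto(z_i(y))_{i\in I}$ is injective on the compact set $W\cap H$. Hence $\prod_{i\in I}K_i$ contains a homeomorphic copy of a ball of dimension $n(I)-r(I)$.

The topological dimension of nonempty compact subsets of Euclidean spaces is an integer, is subadditive under products, and does not exceed the Hausdorff dimension ([6]). Consequently,
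$$n(I)-r(I)\le\sum_{i\in I}\big\lfloor\dim_HC_\varepsilon(f_i,z_i(0))\big\rfloor.$$
As $\varepsilon\downarrow0$, the dimensions on the right decrease to $n_i-q_i$. Their integer parts eventually equal $n_i-\lceil q_i\rceil$, which proves the assertion. ■

Every integer point $e$ of $\mathcal P$ is realized by closed convex data. Indeed, by Rado's theorem on independent transversals [12], $e$ is the profile of an independent set $R$. Let $f_i$ equal $\|\cdot\|^2$ on the subspace where the coordinates indexed by $R$ vanish, and $+\infty$ elsewhere. Both defects equal $e_i$ on this subspace. Moreover $dom(h)=\mathbb R^N$, so $Z=\mathbb R^N$.

**Example 3.1** *(Uniqueness cannot be dropped in Theorem 3.4.) Let $n=1$, $A_1=A_2=\mathrm{id}$, and let $f_1=f_2$ be the indicator function of the middle-third Cantor set $C$. Since $C-C=[-1,1]$, we have $Z=\{y:|y_1-y_2|\le1\}$. At the solution $(0,0)$ of $(R_0)$ both Hausdorff defects equal $1-\log2/\log3$. Thus $\lceil q_1\rceil+\lceil q_2\rceil=2$, while $r(\{1,2\})=1$.*

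## 4 Applications: Fenchel, Lagrange and Fenchel-Lagrange duality

### 4.1 Fenchel duality

Let $M:\mathbb R^n\to\mathbb R^m$ be linear and consider the problem $\inf_x\{f(x)+g(Mx)\}$. For $A_1=\mathrm{id}$ and $A_2=M$, condition (1) becomes

$$q_2\le\operatorname{rank}M,\qquad q_1+p_2\le n,\qquad p_1+q_2\le n. \tag{8}$$

**Theorem 4.1** *(i) Let $f_0$ and $g_0$ be proper almost convex functions with*
$$int(dom(g_0))\cap M(int(dom(f_0)))\ne\emptyset,$$
*and let $0\le p_i\le q_i$ satisfy (8). Suppose that $f\ge f_0$ with equality on $D(n;p_1,q_1)$, and that $g\ge g_0$ with equality on $D(m;p_2,q_2)$. Then strong Fenchel duality holds for $f$ and $g$.*

*(ii) Let $f$ and $g$ be proper functions with affine minorants such that $f^{**}+g^{**}\circ M$ has a unique minimizer $\bar x$, with finite value. Suppose that for all small $y$ the problem $\inf_x\{f(x)+g(Mx+y)\}$ has a finite value and no Fenchel duality gap. Then the defects $p_1,q_1$ of $f$ at $\bar x$ and $p_2,q_2$ of $g$ at $M\bar x$ satisfy (8).*

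**Proof:** (i) By Theorem 4.5 and the proof of Theorem 4.6 in [2], the function $\Phi(x,y)=f_0(x)+g_0(Mx+y)$ is almost convex and $0\in ri(dom(h_\Phi))$. Its domain has interior points, so $V=\mathbb R^n$. Apply Theorem 3.1 with $T_1(x,y)=x$ and $T_2(x,y)=Mx+y$.

(ii) The problems $(P_y)$ and $(D_y)$ depend only on the coset $y+L$, that is, on $y_2-My_1$. Hence $0\in int(Z)$, and Theorem 3.2 gives $\Delta_H=0$. ■

For almost convex data the number of summands plays no role. Beyond that class it does.

**Example 4.1** *(Strong duality for $k$ terms but not for $k+1$.) Let $\theta(t)=t^2$ on $D(1;1/k,1/k)$ and $\theta(t)=t^2+1$ elsewhere. By Theorem 3.1, strong duality holds for*
$$\inf_x\Big\{\varphi(x)+\sum_{i=1}^k\theta(a_i^Tx+b_i)\Big\}$$
*for every finite convex $\varphi$, all nonzero vectors $a_i$ and all real $b_i$. On the other hand, the problem $\inf_{t\in\mathbb R}\sum_{i=1}^{k+1}\theta(t+b_i)$ has a gap of at least $1$ unless $b\in D(1;1/k,1/k)^{k+1}+\mathbb R(1,\dots,1)$. By Theorem 2.2 this set has codimension $1/k$.*

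**Example 4.2** *(Hausdorff dimension zero suffices for any number of terms.) If all $A_i$ are surjective, then $p_i=0$ and $q_i=n_i$ satisfy (1). Suppose that each $f_i$ majorizes a finite convex function and agrees with it on $D(n_i;0,n_i)$, a set of Hausdorff dimension zero. Then Theorem 3.1 gives strong duality for every $(P_y)$.*

### 4.2 Lagrange and Fenchel-Lagrange duality

Consider the problem $\inf\{f(x):x\in X,\ g(x)\in-K\}$, where $K\subseteq\mathbb R^m$ is a convex cone and $g:\mathbb R^n\to\mathbb R^m$. As in [2], let $\Phi_{FL}(x,u,y)$ equal $f(x+u)$ if $x\in X$ and $y-g(x)\in K$, and $+\infty$ otherwise. Put $\Phi_L(x,y)=\Phi_{FL}(x,0,y)$. These perturbation functions produce the Fenchel-Lagrange and the Lagrange dual, respectively.

**Theorem 4.2** *Let the set $X_0$, the function $f_0$ and the set $epi_K(g)=\{(x,y):y-g(x)\in K\}$ be almost convex. Suppose that $g(x')\in-int(K)$ for some $x'\in int(X_0)\cap int(dom(f_0))$. Let $0\le p_i\le q_i$ satisfy $q_1+p_2\le n$ and $p_1+q_2\le n$. Assume that*
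$$X_0\cap D(n;p_1,q_1)\subseteq X\subseteq X_0$$
*and that $f\ge f_0$ with equality on $D(n;p_2,q_2)$. Then strong Lagrange and strong Fenchel-Lagrange duality hold for $X$, $f$ and $g$.*

**Proof:** Theorems 4.1-4.4 of [2] and their proofs show that the functions $\Phi_L$ and $\Phi_{FL}$ built from $X_0$ and $f_0$ are almost convex and satisfy the regularity assumption of Theorem 3.1.

The set $epi_K(g)$ projects onto $\mathbb R^n$ and its fibres have interior points, so its affine hull is the whole space. By [2, Lemma 2.5], its relative interior is $\{(x,y):y-g(x)\in int(K)\}$. Hence $(x',0)$ and $(x',0,0)$ are interior points of the two domains, and $V=\mathbb R^n$ in both cases.

Apply Theorem 3.1 with $T_1=T_2=x$ for $\Phi_L$, and with $T_1=x$, $T_2=x+u$ for $\Phi_{FL}$. ■

The optimality results of Section 3.2 concern perturbations which shift every summand. They cover the Fenchel problem, but we make no optimality claim for the Lagrange perturbation, which does not move $X$ relative to $f$.
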